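# The Optimal Rate for Recovering Euclidean Distances from Sigma-Delta Binary Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary embeddings based on $r$-th order Sigma-Delta ($\Sigma\Delta$) quantization use $m=\lambda p$ bits per point. They are known to recover Euclidean distances with the relative error $\epsilon$ of a $p$-dimensional Johnson-Lindenstrauss map, plus an additive error $O(\lambda^{-r+1/2})$. We ask how much distance information these bits actually hold. We show that the additive error can be reduced to $\epsilon\lambda^{-r}$, a gain of $\sqrt m$ up to logarithmic factors. The decoder multiplies two condensed versions of the code, designed so that their quantization errors arise at disjoint times. For $r=1$ it works on the original codes, and for higher orders it uses one dither vector shared by all points. We also prove that, up to logarithmic factors, no decoder does better when $\lambda\le p^{2r-1}$, even if it knows the embedding matrix and the dither.

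## 1 Introduction

Distances in large, high-dimensional data sets are usually computed from short sketches. By the Johnson-Lindenstrauss (JL) lemma, $p=O(\epsilon^{-2}\log|\mathcal T|)$ random projections determine all distances in a finite set $\mathcal T\subseteq\mathbb R^n$ up to a factor $1\pm\epsilon$ (Johnson & Lindenstrauss, 1984). A binary embedding replaces the real projections by $m$ bits. Its accuracy depends both on the information kept in the bits and on the decoder that reads them. We separate these two effects for $\Sigma\Delta$ codes.

### 1.1 Related Work

Most binary embeddings quantize each projection separately. With or without dither, this gives additive errors of order roughly $m^{-1/2}$ (Yi et al., 2015; Dirksen & Stollenwerk, 2020; Dirksen et al., 2022).

Huynh & Saab (2020) instead quantize with a stable $r$-th order $\Sigma\Delta$ scheme $Q$. Zhang & Saab (2021) combine it with a sparse Gaussian matrix $A$ and set $q_x=Q(Ax)$. Their condensation operator $\widetilde V$ replaces each of $p$ blocks of $\lambda=m/p$ bits by a weighted sum, and their guarantee is
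$$
\Big|\,\|\widetilde V(q_x-q_{x'})\|_1-\|x-x'\|_2\Big|\le \epsilon\|x-x'\|_2+C\lambda^{-r+1/2}. \tag{1}
$$
The same exponent appears in Huynh & Saab (2020). Its squared form appears in the kernel bounds of Zhang et al. (2021). We know of no better rate for distances from these codes, and of no lower bound specific to them. Distributed noise shaping does give an error exponentially small in $\lambda$ (Huynh & Saab, 2020). That is a different encoder, which fixes $p$ in advance, whereas the $\Sigma\Delta$ bits do not depend on $p$.

A first-order code records a rounded random walk, so our problem resembles volatility estimation from noisy prices. We borrow smooth windows from that literature (Jacod et al., 2009), and also flat-topped weights as a remedy for dependent noise (Politis & Romano, 1995; Varneskov, 2017). Gloter & Jacod (2001) found the optimal rate under independent Gaussian noise. In our problem the noise is a deterministic, discontinuous function of the signal, produced by a feedback loop. For earlier work on its statistics, see Chou & Gray (1991) on dithering and Güntürk & Thao (2005) on constant inputs.

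### 1.2 Methods and Contributions

Is the last term of (1) forced by the bits? If not, what is the best that any decoder can achieve? We study the codes
$$
q_x=Q(Ax+\tau),
$$
where $\tau$ is either zero or a dither shared by all points. The decoder uses block lengths $\lambda_j=2^j\lambda$ and, at each length, two condensation operators $V_j^\Phi,V_j^\Psi$ with windows $\phi_j,\psi_j$ (Definition 2.2). The integers $J,L,T$ are specified in Theorem 4.1.

> **Algorithm 1: Embedding and Condensation**
>
> **Input:** $x\in\mathcal T$, and the shared $A$ and $\tau$.
>
> Compute $q_x=Q(Ax+\tau)\in\{\pm1\}^m$.
>
> **Output:** $V_j^\Phi q_x$ and $V_j^\Psi q_x$ for $j=0,\dots,J$.

> **Algorithm 2: Distance Recovery**
>
> **Input:** the outputs of Algorithm 1 for $x$ and $x'$.
>
> For $j=0,\dots,J$:
> 1. Form $Z_k=[V_j^\Phi(q_x-q_{x'})]_k\,[V_j^\Psi(q_x-q_{x'})]_k\,/\,\|\psi_j\|_1$.
> 2. Take $L$ consecutive groups of $\lfloor m/(L\lambda_j)\rfloor$ values $Z_k$. Let $D_j$ be the median of the group means.
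> 3. If $D_j\ge T\lambda_j^{-2r}$, stop and return $\widehat d=\sqrt{D_j}$.
>
> If the loop does not stop, return $\widehat d=0$.

**Theorem 1.1 (Main result, informal).** *For every order $r$ there is a one-bit $\Sigma\Delta$ scheme in Güntürk's standard family for which the dithered codes have the following properties. Let $A$ be Gaussian and $m=\lambda p$.*

*(i) Let $\mathcal T$ be finite and suitably scaled. If $p\gtrsim\epsilon^{-2}\log(|\mathcal T|\log(m)/\delta)$ and $\lambda\gtrsim\log m$, then with probability at least $1-2\delta$, all $x,x'\in\mathcal T$ satisfy*
$$
\big|\widehat d-\|x-x'\|_2\big|\le\epsilon\|x-x'\|_2+\epsilon\lambda^{-r}.
$$

*(ii) Let $n\ge m\operatorname{polylog}m$ and $\lambda\le p^{2r-1}/\operatorname{polylog}m$. If some decoder has error at most $p^{-1/2}\|x-x'\|_2+\alpha$ with probability $3/4$ on each pair, then $\alpha\ge p^{-1/2}\lambda^{-r}/\operatorname{polylog}m$.*

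Our first contribution is the upper bound, Theorem 4.1, which also covers sparse matrices and undithered first-order codes. A window picks up quantization error only where its $r$-th difference is nonzero. We place one window inside the flat top of another, so that they share signal while their errors are nearly uncorrelated. For $r=1$, ignoring logarithms, relative error $\epsilon$ at distance $d$ now takes $\epsilon^{-2}d^{-1}$ bits. The bound (1) requires $\epsilon^{-4}d^{-2}$.

The second is the lower bound, Theorem 4.2. Its main ingredient is a dynamical fact: two quantizers fed with almost the same input rarely have almost the same state.

Third, the gain is inexpensive. Section 5 shows that the condensed code still occupies $O(p\log\lambda)$ bits and that a query takes $O(p)$ arithmetic operations.

## 2 Preliminaries

### 2.1 Notation and definitions

From here on, constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the filter of the quantizer, defined in Section 3. We write $\mathrm{TV}$ for total variation distance and $B_2^n(\kappa)$ for the Euclidean ball of radius $\kappa$. The difference matrix $P$ is given by $(Pu)_i=u_i-u_{i-1}$, with $u_0=0$.

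**Definition 2.1 (Sparse Gaussian matrix).** The entries of $A\in\mathbb R^{m\times n}$ are independent. Each is $\mathcal N(0,1/s)$ with probability $s$ and zero otherwise. The case $s=1$ is the standard Gaussian matrix.

### 2.2 Nested condensation operators

For each $r$, fix $C^r$ functions $\Phi,\Psi:\mathbb R\to[0,1]$, piecewise polynomial with rational coefficients, such that
$$
\operatorname{supp}\Phi\subseteq[0.1,0.9],\qquad \Phi=1\text{ on }[0.2,0.8],\qquad \emptyset\ne\operatorname{supp}\Psi\subseteq[0.4,0.6].
$$

**Definition 2.2.** For block length $\lambda_j$, define the row vectors $\phi_j=(\Phi(i/\lambda_j))_{i=1}^{\lambda_j}$ and $\psi_j=(\Psi(i/\lambda_j))_{i=1}^{\lambda_j}$. Set
$$
V_j^\Phi=I_{\lfloor m/\lambda_j\rfloor}\otimes\phi_j,\qquad V_j^\Psi=I_{\lfloor m/\lambda_j\rfloor}\otimes\psi_j.
$$
An incomplete final block is ignored.

## 3 Sigma-Delta quantization

A *filter of order $r\geq1$* is a real polynomial
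$$
f(\zeta)=1-\sum_{k=1}^{\ell}h_k\zeta^k=(1-\zeta)^rg(\zeta),\qquad \mu:=2-\|h\|_1>0,
$$
where $g$ is a polynomial. Since $\sum_kh_k=1$, we have $\mu\le1$. The one-bit scheme $q=Q(y)$ starts from $v_i=0$ for $i\le0$ and sets
$$
q_i=\operatorname{sign}\big(y_i+(h*v)_i\big),\qquad v_i=y_i+(h*v)_i-q_i,
$$
with $\operatorname{sign}(0)=1$. If $F$ is the lower triangular Toeplitz matrix of $f$, then
$$
y-q=Fv=P^ru,\qquad u=g*v. \tag{2}
$$

In the proofs we use the scheme $\bar Q$ that instead takes $q_i$ to be the unique odd integer for which $v_i\in[-1,1)$. It satisfies (2) with $\|u\|_\infty\le C$ for every input. By induction on $i$,
$$
\|y\|_\infty<\mu\quad\Longrightarrow\quad Q(y)=\bar Q(y). \tag{3}
$$

The following filters are due to Güntürk (2003) and belong to the family used by Zhang & Saab (2021).

**Proposition 3.1.** *Let $\sigma\ge11$ be an integer and $n_j=\sigma(j-1)^2+1$ for $1\le j\le r$. Put $h_{n_j}=\prod_{i\ne j}n_i/(n_i-n_j)$, and $h_k=0$ otherwise. This is a filter of order $r$ with $\mu>1/2$. If $r=1$ or $n_r$ is prime, then $g$ has no zero on the unit circle.*

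By Dirichlet's theorem, the last condition holds for infinitely many $\sigma$ at every order.

**Definition 3.2.** For i.i.d. inputs, the state $S_i=(v_i,\dots,v_{i-\ell+1})\in[-1,1)^\ell$ of $\bar Q$ is a Markov chain. It *mixes in time $T$* if the laws of $S_T$ from any two initial states are within $1/2$ in total variation.

**Lemma 3.3.** *With input $Ax+\tau$, the state mixes in time $T$ in each of the following cases.*

- **(D)** *The $\tau_i$ are i.i.d. uniform on $[-a,a]$ and independent of $A$, with $1/2<a<\mu$. Here $T=\ell\lceil(2-1/a)^{-\ell}\rceil$.*
- **(U)** *We have $f(\zeta)=1-\zeta$, $\tau=0$, $\|x\|_\infty^2\le s$ and $\|x\|_2\ge\kappa_1>0$. Here $T=\lceil32/\kappa_1^2\rceil$, and we set $a=0$.*

Both statements are proved in Appendix A.

## 4 Main Results

The upper bound is proved in Appendix B.

**Theorem 4.1 (Upper bound).** *There are constants $c_0,C_0,C>0$ with the following property. Let $\mathcal T$ be finite, let $\delta\in(0,1/2)$, and put*
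$$
\beta=\log(2m|\mathcal T|/\delta),\qquad \kappa_0=\frac{\mu-a}{2\sqrt\beta}.
$$
*Assume that $\mathcal T\subseteq B_2^n(\kappa_0)$ and that (D) or (U) holds throughout $\mathcal T$, with mixing time $T$. If $s<1$, assume also that $\|x\|_\infty\le\kappa_0\sqrt{s/\beta}$ on $\mathcal T$.*

*Let $L$ be the least odd integer with $L\ge2\log_2(|\mathcal T|^2\log_2(m)/\delta)$. Let $\lambda$ be an integer with $C_0T\log m\le\lambda\le c_0m/L$, and let $J$ be maximal with $2^J\lambda\le c_0m/L$.*

*Then, with probability at least $1-2\delta$, all $x,x'\in\mathcal T$ satisfy*
$$
|\widehat d-d|\le C\sqrt{\frac Lm}\Big(\sqrt\lambda\,d+T^{\frac1{4r}}d^{1-\frac1{2r}}+\chi\Big)+C\sqrt T\Big(\frac Lm\Big)^r, \tag{4}
$$
*where $d=\|x-x'\|_2$ and $\chi=\|x-x'\|_\infty/\sqrt s$.*

With $\epsilon=\sqrt{L\lambda/m}$, Young's inequality turns (4) into
$$
|\widehat d-d|\lesssim\epsilon\big(d+\sqrt T\lambda^{-r}+\chi/\sqrt\lambda\big). \tag{5}
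$$
In case (D), $T$ is a constant once $a$ is fixed. In case (U), $T=O(\beta)$ if the norms are comparable to $\kappa_0$, which scaling and translating the data can arrange. We have $\chi\le d$ when $s=1$, so Theorem 1.1(i) follows. We also have $\chi=O(d)$ when $s\ge1/n$ and the difference is well-spread, meaning $\|x-x'\|_\infty=O(d/\sqrt n)$.

The term $\chi/\sqrt m$ cannot be removed. Suppose $2\le1/(sm)\le n$, and take two vectors with entries $\pm\kappa/\sqrt n$ that differ in $\lfloor1/(2sm)\rfloor$ places. Then $d\ge\chi/(2\sqrt m)$, yet $Ax=Ax'$ with probability at least $1/2$. For the same reason, the well-spread hypothesis in Theorem 4.2(i) of Zhang & Saab (2021) must be read as applying to differences too.

The next theorem, proved in Appendix C, shows that the term $d^{1-1/(2r)}/\sqrt m$ is also necessary.

**Theorem 4.2 (Lower bound).** *Suppose $g$ has no zero on the unit circle. There are constants $C_1,m_0$ such that the following holds for $m\ge m_0$. Let $0\le a<\mu$ and*
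$$
m^{-r+1/2}\le d\le\kappa\le\frac{\mu-a}{10\sqrt{\log m}},\qquad \Lambda=\Big(\frac{\log m}{\kappa}\Big)^{C_1},\qquad n\ge\Lambda^3m.
$$
*There is a random pair $x,x'\in\mathbb R^n$ with the following property. Fix any $A$ with*
$$
\tfrac12I\preceq AA^\top/n\preceq2I, \tag{6}
$$
*any $\tau$ with $\|\tau\|_\infty\le a$, and any function $\mathcal D$ of two codes. With probability at least $1/3$, both points have norm in $[\kappa/2,4\kappa]$, their distance lies in $[d/2,2d]$, and*
$$
\big|\mathcal D(q_x,q_{x'})-\|x-x'\|_2\big|\ge\frac{d^{1-1/(2r)}}{4\Lambda\sqrt m}. \tag{7}
$$

Gaussian matrices satisfy (6) with probability tending to one in this regime. For $\kappa$ of order $1/\sqrt{\log m}$, which is the scaling of Theorem 4.1 for two points, $\Lambda$ is polylogarithmic. Taking the smallest allowed $\lambda$ in (4), we see that the optimal error at distance $d\ge m^{-r+1/2}$ is $d^{1-1/(2r)}/\sqrt m$ up to logarithms.

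For Theorem 1.1(ii), choose $d=(16\Lambda)^{-2r}\lambda^{-r}$. This is allowed when $\lambda\le p^{2r-1}(16\Lambda)^{-4r}$. The right side of (7) is then $4d/\sqrt p$, which forces $\alpha\ge2d/\sqrt p$.

Under (6), the dither can be written as $\tau=Ax_0$ with $\|x_0\|_2\le\sqrt{2m/n}$. The dithered codes are then the original codes of a small, $A$-dependent translate of $\mathcal T$.

## 5 Computational and Space Complexity

**Embedding complexity.** Computing $q_x$ takes $O(m+smn)$ expected operations. For well-spread points and differences in case (D), one may take $sn=O(\beta)$. One may instead take $sn=1$ after shrinking the data by a further factor $O(\sqrt\beta)$. Since the windows are piecewise polynomial, all condensed entries follow from prefix sums $\sum_{i\le k}i^lq_i$ with bounded $l$. Condensation thus takes $O(m)$ operations.

**Complexity of distance estimation.** Put $p=m/\lambda$. After clearing denominators, scale $j$ consists of at most $2^{1-j}p$ integers of $O(j+\log\lambda)$ bits. The total is $O(p\log\lambda)$ bits. A query takes $O(p)$ arithmetic operations, which include multiplications, unlike the decoder in (1).

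**Comparison.** The table omits logarithmic factors.

| Decoder for order-$r$ codes | Additive error | Bits for relative error $\epsilon$ at distance $d$ | Total error, best $p$ |
|---|---|---|---|
| Guarantee (1) | $\lambda^{-r+1/2}$ | $\epsilon^{-2}(\epsilon d)^{-1/(r-1/2)}$ | $m^{-1/2+1/(4r)}$ |
| Algorithm 2 | $\epsilon\lambda^{-r}$ | $\epsilon^{-2}d^{-1/r}$ | $m^{-1/2}$ |
| Lower bound, in the range of Theorem 4.2 | $\epsilon\lambda^{-r}$ | $\epsilon^{-2}d^{-1/r}$ | $m^{-1/2}$ |

These are statements about rates. The constants are not optimized, and we report no experiments. We leave open the exact logarithmic factors, including the dependence on $|\mathcal T|$, and whether (4) holds without dither for $r\ge2$.

## A Properties of the quantizers

**Proof of Proposition 3.1.** Güntürk (2003) shows that these filters have order $r$ and satisfy $\|h\|_1\le\cosh(\pi/\sqrt\sigma)$. This is less than $3/2$ for $\sigma\ge11$. If $r=1$, then $g=1$.

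Suppose $N=n_r$ is prime. No difference $n_i-n_j$ with $i\neq j$ is divisible by $N$. Modulo $N$ we have $h_{n_j}\equiv0$ for $j<r$ and $h_N\equiv1$. Hence $f\equiv(1-\zeta)^N$ and $g\equiv(1-\zeta)^{N-r}$.

The $h_{n_j}$ are the Lagrange weights for evaluation at $0$ from the nodes $n_j$. Interpolating $t(t-1)\cdots(t-r+1)$ gives $f^{(r)}(1)=(-1)^r\prod_jn_j$. Thus $g(1)=\prod_jn_j/r!$, which is divisible by $N$ exactly once. By Eisenstein's criterion applied to $g(1+\zeta)$, the polynomial $g$ is irreducible over $\mathbb Q$.

A zero on the unit circle would be shared by $g$ and its reversal. The two would be proportional, and hence equal, because $g(1)\ne0$. The leading coefficient $\pm h_N$ of $g$ would then equal $g(0)=1$. This contradicts $h_1>1$ and $\|h\|_1<3/2$. ∎

**Proof of Lemma 3.3.** (D) Run two copies of the chain with the same $(Ax)_i$. Given this value and the previous states, each new $v_i$ is uniform on an arc of length $2a$ in $\mathbb R/2\mathbb Z$. Two such arcs overlap in length at least $4a-2$, so the values can be coupled to agree with probability at least $2-1/a$. After $\ell$ successive agreements the states coincide, and we keep them together. The coupling fails by time $T$ with probability at most $1/e$.

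(U) Here $v_T\equiv v_0-T+\sum_{i\le T}(Ax)_i\pmod2$. Given the positions of the nonzero entries of $A$, the sum is $\mathcal N(0,\Theta)$. The random variance satisfies
$$
\mathbb E\Theta=T\|x\|_2^2\ge32,\qquad \operatorname{Var}\Theta\le T\|x\|_4^4/s\le\mathbb E\Theta .
$$
So $\Theta\ge16$ with probability at least $7/8$. On that event, changing $v_0$ by at most $2$ changes the law by at most $1/4$ in total variation. ∎

## B Proof of Theorem 4.1

We first work with $\bar Q$. Fix $x\ne x'$, put $y=Ax+\tau$, and use primes for quantities belonging to $x'$. The pairs $(y_i,y_i')$ are i.i.d. and generate a filtration $\mathcal F_i$. The differences $z_i=y_i-y_i'$ do not involve the dither, and
$$
\mathbb Ez_i=0,\qquad \mathbb Ez_i^2=d^2,\qquad \mathbb Ez_i^4\le3d^4+3\chi^2d^2. \tag{8}
$$

Put $\rho=2^{-1/T}$. By Dobrushin's contraction argument, each of the chains $S_i,S_i'$ has a stationary law and is within $2\rho^k$ of it after $k$ steps from any state. The variable $u_i$ is a bounded function of $S_i$. If $\bar u$ is its stationary mean, then
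$$
|\mathbb E[u_j-\bar u\mid\mathcal F_i]|\lesssim\rho^{j-i}\qquad(j\ge i). \tag{9}
$$
The same bound holds for $u_j'-\bar u'$, and hence for $e_j:=(u_j-\bar u)-(u_j'-\bar u')$. We never need the joint chain $(S_i,S_i')$ to mix, which matters because it mixes slowly when $d$ is small.

**Lemma B.1 (One block).** *Let $Z$ be the product in Algorithm 2 for a block of length $\lambda\ge CT$. Conditionally on all inputs before the block,*
$$
|\mathbb EZ-d^2|\lesssim(1+d)\rho^{0.15\lambda},\qquad (\mathbb EZ^2)^{1/2}\lesssim d^2+T\lambda^{-2r}+\chi d/\sqrt\lambda .
$$

*Proof.* Number the block $1,\dots,\lambda$ and call its windows $\phi,\psi$. Put $\tilde\phi=(P^r)^\top\phi$ and $\tilde\psi=(P^r)^\top\psi$. For $\lambda\ge20r$, both vectors have entries $O(\lambda^{-r})$ and sum to zero. Moreover,
$$
\operatorname{supp}\tilde\phi\subseteq[0.05\lambda,0.2\lambda]\cup[0.75\lambda,0.9\lambda],\qquad \operatorname{supp}\tilde\psi\subseteq[0.35\lambda,0.6\lambda].
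$$
By (2), $Z=XY/\|\psi\|_1$, where $\|\psi\|_1\asymp\lambda$ and
$$
X=\langle\phi,z\rangle-\langle\tilde\phi,e\rangle,\qquad Y=\langle\psi,z\rangle-\langle\tilde\psi,e\rangle .
$$

*Second moment.* By (8), $\|\langle\phi,z\rangle\|_{L^4}^2\lesssim\lambda d^2+\sqrt\lambda\,\chi d$. Consider the Doob martingale of $\langle\tilde\phi,e\rangle$ at times $0,T,2T,\dots$. By (9), its initial value and its $\lceil\lambda/T\rceil$ increments are all $O(T\lambda^{-r})$. Azuma's inequality gives $\|\langle\tilde\phi,e\rangle\|_{L^4}^2\lesssim T\lambda^{1-2r}$. The same estimates hold for $\psi$, and Cauchy-Schwarz gives the second claim.

*Mean.* Write
$$
XY=\langle\phi,z\rangle\langle\psi,z\rangle-\langle\tilde\phi,e\rangle Y-\langle\phi,z\rangle\langle\tilde\psi,e\rangle .
$$
The first term has mean $d^2\|\psi\|_1$, since $\phi=1$ on the support of $\psi$.

For the second term, split $\langle\tilde\phi,e\rangle$ into an early and a late part. The early part is bounded and known at time $0.2\lambda$, when the conditional mean of $Y$ is $O(\rho^{0.15\lambda})$. The variable $Y$ is known at time $0.6\lambda$, when the conditional mean of the late part is $O(\rho^{0.15\lambda})$. Since $\mathbb E|Y|\lesssim1+d\sqrt\lambda$, the second term has mean $O((1+d\sqrt\lambda)\rho^{0.15\lambda})$.

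For the third term, note that $\mathbb Ez_ie_j=0$ when $i>j$. For $k\ge0$ we have
$$
\mathbb E[z_i(u_{i+k}-\bar u)\mid\mathcal F_{i-1}]=\Gamma_k(S_{i-1}),
$$
where $\Gamma_k$ does not depend on $i$ and $|\Gamma_k|\lesssim d\rho^k$ by (9). Replacing the law of $S_{i-1}$ by the stationary law changes the expectation by $O(d\rho^{i+k})$. The same argument applies to the primed chain. Hence there are numbers $c_k=O(d\rho^k)$ such that
$$
\mathbb Ez_ie_j=c_{j-i}+O(d\rho^j)\qquad(1\le i\le j).
$$
If $j\in\operatorname{supp}\tilde\psi$, then $\phi_i=1$ for $j-0.15\lambda\le i\le j$. Therefore
$$
\mathbb E\big[\langle\phi,z\rangle e_j\big]=\sum_{k\ge0}c_k+O(d\lambda\rho^{0.15\lambda}).
$$
The series does not depend on $j$, so it cancels against $\sum_j\tilde\psi_j=0$. Dividing the three contributions by $\|\psi\|_1$ proves the first claim. ∎

**Proof of Theorem 4.1.** Put $\epsilon_j=\sqrt{L\lambda_j/m}$, $t_j=\sqrt T\lambda_j^{-r}$ and $\gamma=\chi\sqrt{L/m}$.

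*Concentration.* We use the standard median-of-means argument. For large $C_0$ we have $\rho^{0.15\lambda_j}\le m^{-2r-1}$, so the bias in Lemma B.1 is $O((d^2+t_j^2)/m)$. Subtracting conditional means turns the $Z_k$ into martingale differences. By Chebyshev's inequality, given the earlier groups, a group mean lies within
$$
K\big(\epsilon_j(d^2+t_j^2)+\gamma d\big) \tag{10}
$$
of $d^2$ with probability at least $7/8$, where $K$ is a constant. At least half the groups fail with probability at most $2^L8^{-L/2}=2^{-L/2}$. There are at most $\log_2m$ scales. So with probability at least $1-\delta$, (10) bounds $|D_j-d^2|$ for all pairs and scales. Choose $c_0\le1$ so that $K\epsilon_j\le1/4$ for all $j\le J$.

*Choice of scale.* The stopping rule is in the spirit of Lepski (1991). Suppose first that $d\ge4K\gamma$. Then $|D_j-d^2|\le d^2/2+t_j^2/4$, so
$$
D_j\ge t_j^2\ \Rightarrow\ t_j\le2d,\qquad\qquad D_j<t_j^2\ \Rightarrow\ d\le2t_j .
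$$
If the loop never stops, the error is $d\le2t_J\lesssim\sqrt T(L/m)^r$. If it stops at $j$, then
$$
|\widehat d-d|\le|D_j-d^2|/d\lesssim\epsilon_jd+\gamma .
$$
Here either $j=0$, or $d\le2t_{j-1}$ and so $\lambda_j\lesssim(\sqrt T/d)^{1/r}$. Both cases give (4).

Now suppose $d<4K\gamma$. If the loop stops at $j$, then $t_j^2\le D_j$, and (10) gives $D_j\le d^2+(d^2+D_j)/4+K\gamma d$. Thus $\widehat d\lesssim\gamma$ whether or not the loop stops, and (4) holds.

*Return to one bit.* Let $\theta=\sqrt\beta/\kappa_0$. Using $e^t\le1+2t$ on $[0,1]$, as in Zhang & Saab (2021), we get
$$
\mathbb Ee^{\theta(Ax)_i}=\prod_k\big(1-s+se^{\theta^2x_k^2/(2s)}\big)\le e^{\theta^2\|x\|_2^2}\le e^\beta .
$$
For $s=1$ this holds without a bound on $\|x\|_\infty$. Since $\theta(\mu-a)=2\beta$, we obtain $\mathbb P(|(Ax)_i|\ge\mu-a)\le2e^{-\beta}$. By a union bound and (3), $Q$ and $\bar Q$ give the same codes on $\mathcal T$ with probability at least $1-\delta$. ∎

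## C Proof of Theorem 4.2

We will compare two nearby distances. Rescaling most components of $A(x'-x)$ moves the quantizer state only slightly, and the remaining components are too few to reveal the rescaling.

In the three lemmas below, $y\sim\mathcal N(y^0,\kappa^2I/2)$ with arbitrary fixed $y^0$, and $y'=y+z$. Apply $\bar Q$ to both inputs and put
$$
w=v'-v,\qquad \Delta_i=\operatorname{dist}(w_i,2\mathbb Z),\qquad \omega_i=\max\{1,\ 1/(d\,i^{r-1/2})\}.
$$
For fixed $z$, let $\mathsf P_z$ be the law of $(q,q')$.

A Gaussian of standard deviation $\nu\le1$, reduced modulo $1$ or $2$, has density $O(1/\nu)$. In particular, given $z$ and the earlier inputs, each of $v_i,v_i'$ has density $O(1/\kappa)$.

**Lemma C.1 (Sensitivity).** *For fixed $z,\eta\in\mathbb R^m$ and $t\in(0,1)$,*
$$
\mathrm{TV}(\mathsf P_z,\mathsf P_{z+F\eta})\lesssim\frac1\kappa\int_0^1\Big[\|\eta\|_2+\Big(\sum_i\eta_i^2\,\mathbb E_\theta\frac{\mathbf 1_{\Delta_i>t}}{\Delta_i}\Big)^{1/2}+\|\eta\|_\infty\sum_i\mathbb P_\theta(\Delta_i\le t)\Big]d\theta ,
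$$
*where the subscript $\theta$ means that $y'-y=z+\theta F\eta$.*

*Proof.* The map $(q,v)\mapsto q+Fv$ is a measure-preserving bijection from $(2\mathbb Z+1)^m\times[-1,1)^m$ onto $\mathbb R^m$. The codes determine
$$
w=F^{-1}(z+q-q')+\theta\eta .
$$
The conditions $v_i,\,v_i+w_i\in[-1,1)$ confine $v_i$ to an interval, which we parametrize by
$$
v_i=-1+\max(-w_i,0)+(2-|w_i|)\xi_i,\qquad \xi_i\in[0,1).
$$
If $\varphi$ is the density of $\mathcal N(0,\kappa^2/2)$, then $(q,q',\xi)$ has density
$$
p_\theta=\prod_i\varphi\big(q_i+(Fv)_i-y_i^0\big)\,(2-|w_i|)_+ .
$$
The $i$-th factor is the conditional density of $(q_i,q_i',\xi_i)$ given the earlier triples.

For fixed $(q,q',\xi)$, this density is Lipschitz in $\theta$. Discard the countably many $\theta$ at which some $w_i$ with $\eta_i\ne0$ is an even integer for some $(q,q')$. Let $X_i$ be the logarithmic derivative in $\theta$ of the $i$-th factor. Each factor has total mass one for every $\theta$, and the Gaussian tails justify differentiating this identity. So the $X_i$ are martingale differences, and
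$$
\mathrm{TV}(\mathsf P_z,\mathsf P_{z+F\eta})\le\int_0^1\|\partial_\theta p_\theta\|_{L^1}\,d\theta=\int_0^1\mathbb E_\theta\Big|\sum_iX_i\Big|\,d\theta .
$$
Since $|\partial_\theta v_i|\le|\eta_i|$, we have
$$
|X_i|\lesssim\frac{|y_i-y_i^0|}{\kappa^2}\sum_{k=0}^\ell|\eta_{i-k}|+\frac{|\eta_i|}{2-|w_i|}.
$$

Because $q_i-q_i'$ is even, the past determines $w_i$ modulo $2$, and hence determines $\Delta_i$. Given the past, $2-|w_i|$ is either at least $1$ or equal to $\Delta_i<1$. The second alternative confines $v_i$ to an interval of length $\Delta_i$, so it has probability $O(\Delta_i/\kappa)$. Consequently
$$
\mathbb E_\theta[X_i^2\mid\text{past}]\lesssim\frac1{\kappa^2}\Big(\sum_{k=0}^\ell\eta_{i-k}^2+\frac{\eta_i^2}{\Delta_i}\Big),\qquad \mathbb E_\theta[|X_i|\mid\text{past}]\lesssim\frac{\|\eta\|_\infty}{\kappa}.
$$
Bound the martingale $\sum_iX_i\mathbf 1_{\Delta_i>t}$ in $L^2$, and bound the remaining terms individually in $L^1$. ∎

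**Lemma C.2 (The states are rarely close).** *Let $z$ be a centered Gaussian vector, independent of $y$, with covariance at least $d^2I/2$. There is $\Lambda_0=(\kappa^{-1}\log m)^{O(1)}$ such that*
$$
\mathbb P(\Delta_i\le t)\le\Lambda_0\,\omega_i\,t\qquad\text{for all } i\le m \text{ and } t\ge m^{-r-1}.
$$

*Proof.* Only the first $i$ coordinates matter. Let $R=\lceil C\log m\rceil$ with $C$ large.

We can split off from $z_i$ an independent $\mathcal N(0,d^2/2)$ summand, which gives $\mathbb P(\Delta_i\le t)\lesssim t/d$. This suffices for $i<4R$, since then $1/d\le(4R)^r\omega_i$. Assume now that $i\ge4R$.

*Case 1: $g$ has a zero $\zeta$ with $|\zeta|<1$.* Put $\eta_j=\operatorname{Re}\zeta^{i-j}$ for $1\le j\le i$. Then $\eta_i=1$, $\|\eta\|_1\lesssim1$, and $(F\eta)_j=0$ for $\ell<j\le i$. Hence $\|F\eta\|_2\le C|\zeta|^{i-\ell}\le d$.

Replacing $z$ by $z+\theta F\eta$ changes the law of the inputs by $O(|\theta|)$ in total variation. It replaces $v'$ by $v'+\theta\eta$ unless some coordinate leaves $[-1,1)$, which has probability $O(|\theta|/\kappa)$. So the laws of $w_i$ and $w_i+\theta$ are within $O(|\theta|/\kappa)$. Comparing their distribution functions shows that $w_i$ has density $O(1/\kappa)$, which proves the claim.

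*Case 2: $g$ has no zero in the closed unit disc.* Now $1/g(\zeta)=\sum_{k\ge0}\gamma_k\zeta^k$ has exponentially decaying coefficients. For our choice of $R$,
$$
\Big|v_i'-\sum_{k<R}\gamma_ku_{i-k}'\Big|\le m^{-r-1},\qquad \Big|\sum_{k<R}\gamma_k\Big|\ge\frac1{2|g(1)|}. \tag{11}
$$

Let $W=\{i-R+1,\dots,i\}$. Sampling a smooth step function gives $\eta$ with $\eta_j=1$ for $j\ge i/2$ and $\|P^r\eta\|_2\lesssim i^{-r+1/2}$. The vector $P^r\eta$ vanishes on $W$. By the covariance assumption, we may write
$$
z=z^0+\theta P^r\eta,\qquad \theta\sim\mathcal N(0,c^2/\omega_i^2),
$$
with $\theta,z^0,y$ independent. The fractional part $\{\theta\}$ has density $O(\omega_i)$.

Condition on $y$ and $z^0$. This fixes $v_i$ and $y'|_W$. Let $M$ be the number of output words that $y'|_W$ can produce, as the state just before $W$ ranges over $[-1,1)^\ell$.

We have $u'=P^{-r}(y+z^0)+\theta\eta-P^{-r}q'$, and $P^{-r}q'$ is an integer vector. So for $j\in W$, the number $u_j'-\{\theta\}$ lies in a fixed coset of $\mathbb Z$. Being bounded, it takes $O(1)$ values. By (2), the vector $(u_j'-\{\theta\})_{j\in W}$ is determined by its first $r$ entries and $q'|_W$. It therefore takes $O(M)$ values.

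For each such value, (11) shows that $\Delta_i\le t$ confines $\{\theta\}$ to three intervals of length $O(t)$. Thus
$$
\mathbb P(\Delta_i\le t)\lesssim\omega_i\,t\;\mathbb EM .
$$

It remains to bound $\mathbb EM$, which we do conditionally on $z^0$ alone. Partition the state space into $O((R^r/\kappa)^\ell)$ cubes of side at most $\kappa R^{-r}$. While two initial states produce the same outputs, their difference solves the homogeneous recurrence with filter $f$. The zeros of $f$ are $1$, with multiplicity $r$, and points outside the closed unit disc. So the difference grows by a factor $O(R^{r-1})$ over $W$.

Consider the states in one cube that have produced a given word so far. Their next feedback values $(h*v')_j$ lie in an interval of length $O(\kappa/R)$ determined by the earlier inputs. The word has one continuation unless this interval, shifted by the next input, contains an even integer. In that event it has at most two, and the event has conditional probability $O(1/R)$. The expected number of words per cube is thus at most $(1+C/R)^R\lesssim1$. Hence $\mathbb EM\lesssim(R^r/\kappa)^\ell$. ∎

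**Lemma C.3 (Directions absorbed by the state).** *Let $D=md^{1/r}$. There are numbers $b_i\geq0$ with $\sum_i\omega_ib_i^2\lesssim D$, and an orthogonal projection $\Pi$ of corank $O(D)$, such that*
$$
d\,|(F^{-1}\Pi z)_i|\le b_i\|z\|_2\qquad\text{for all } z \text{ and } i.
$$

*Proof.* Put $l_i=(d^2\omega_i)^{-1/(2r)}$. This sequence is nondecreasing, with $l_i\ge1$ and $l_{2i}\le2l_i$. Since $dm^{r-1/2}\ge1$, we have $D\ge m^{1/(2r)}$ and
$$
\sum_{i\le m}\frac1{l_i}=d^{1/r}\sum_{i\le m}\omega_i^{1/(2r)}\lesssim D .
$$
Cutting each dyadic range separately, partition $\{1,\dots,m\}$ into $O(D+\log m)=O(D)$ intervals $B$ with $|B|\le l_i$ for $i\in B$. Let $\Pi$ project onto the span of the columns of $F$ whose index $j$ lies in the same interval as $j+\ell$. Its corank is at most $\ell$ times the number of intervals.

Let $\eta=F^{-1}\Pi z$, and let the subscript $B$ denote restriction to $B$, extended by zero to $\mathbb Z$. By construction $f*\eta_B=(\Pi z)_B$. So $g*\eta_B$ is supported in $B$ and is the $r$-fold partial sum of $(\Pi z)_B$. Cauchy-Schwarz gives
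$$
\|g*\eta_B\|_\infty\le|B|^{r-1/2}\|z\|_2 .
$$
Since $g$ has no zero on the unit circle, it has a convolution inverse in $\ell^1(\mathbb Z)$. Hence $|\eta_i|\lesssim l_i^{r-1/2}\|z\|_2$. Take $b_i=Cd\,l_i^{r-1/2}$, for which $\omega_ib_i^2=C^2/l_i$. ∎

**Proof of Theorem 4.2.** Put $\epsilon=1/(\Lambda\sqrt D)$. Take independent standard Gaussian vectors $G,G'\in\mathbb R^n$ and a fair bit $\iota$, and set
$$
x=\kappa G/\sqrt n,\qquad x'=x+(1+\iota\epsilon)\,d\,G'/\sqrt n .
$$
Below, $o(1)$ refers to $m\to\infty$, uniformly in the other parameters.

The coordinates of $Ax$ and $Ax'$ are Gaussian given $\iota$, with variance at most $10\kappa^2$. By (3), we may replace $Q$ by $\bar Q$ at a cost $o(1)$ in probability.

Let $\Sigma=AA^\top/n$ and $z=dAG'/\sqrt n\sim\mathcal N(0,d^2\Sigma)$. By (6), the law of $Ax+\tau$ is a mixture of laws $\mathcal N(y^0,\kappa^2I/2)$. We fix $y^0$ and show that the input differences $z$ and $(1+\epsilon)z$ give codes whose laws are within $o(1)$. We pass through $(I+\epsilon\Pi)z$.

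*From $z$ to $(I+\epsilon\Pi)z$.* Put $\eta=\epsilon F^{-1}\Pi z$. By Lemma C.3, with probability $1-o(1)$ all coordinates satisfy
$$
|\eta_i|\le\bar\eta_i:=C\epsilon b_i\sqrt{\log m},\qquad\text{where}\qquad \sum_i\omega_i\bar\eta_i^2\lesssim\frac{\log m}{\Lambda^2}.
$$
On this event apply Lemma C.1 with $t=m^{-r-1}$, and replace $|\eta_i|$ by $\bar\eta_i$. Then average over $z$ using Jensen's inequality.

The vector $z+\theta F\eta=(I+\theta\epsilon\Pi)z$ has covariance at least $d^2I/2$. Lemma C.2 and the bound $\omega_i\le m^r$ therefore give, for each $\theta\in[0,1]$,
$$
\mathbb E\frac{\mathbf 1_{\Delta_i>t}}{\Delta_i}\le1+\int_t^1\frac{\mathbb P(\Delta_i\le\nu)}{\nu^2}\,d\nu\lesssim\Lambda_0\omega_i\log m,\qquad \sum_i\mathbb P(\Delta_i\le t)\le\Lambda_0 .
$$
The total variation cost of this step is $o(1)+O(\Lambda_0\log m/(\kappa\Lambda))$. This is $o(1)$ when $C_1$ is large.

*From $(I+\epsilon\Pi)z$ to $(1+\epsilon)z$.* The two linear maps differ by $\epsilon(I-\Pi)$, whose Frobenius norm is $O(\epsilon\sqrt D)=O(1/\Lambda)$. After division by $d^2$, the two covariance matrices have eigenvalues in $[1/2,8]$ and differ by $O(1/\Lambda)$ in Frobenius norm. The Gaussian relative entropy formula and Pinsker's inequality bound the total variation by $O(1/\Lambda)$.

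Averaging over $y^0$, we conclude that every guess of $\iota$ from the codes is wrong with probability at least $1/2-o(1)$. Consider the guess $\iota=1$ exactly when $\mathcal D(q_x,q_{x'})>d(1+0.45\epsilon)$.

Since $n\epsilon^2\ge\Lambda$, with probability $1-o(1)$ we have $|\,\|G'\|_2/\sqrt n-1|\le\epsilon/10$, and the stated bounds on the norms and distance hold. The distance is then at most $d(1+0.1\epsilon)$ if $\iota=0$, and at least $d(1+0.8\epsilon)$ if $\iota=1$. A wrong guess therefore means an error of at least
$$
\frac{\epsilon d}{4}=\frac{d^{1-1/(2r)}}{4\Lambda\sqrt m}.
$$
This proves (7) with probability at least $1/3$ for large $m$. ∎
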